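# The strength of multi-row models on random integer programs

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how much of the integrality gap is closed by cuts from $k$-row relaxations of the random multidimensional knapsack problem. The instances have a fixed number $m\ge k$ of constraints, $n\to\infty$ bounded integer variables, independent uniform coefficients and equal right-hand sides. All slack variables are treated as continuous. With high probability, cuts from fully-strengthened $k$-row models close a fraction $(k/m)^2+o(1)$ of the gap. One model read from the optimal tableau attains this value, and no fixed number of rounds of cuts from all linear combinations of rows exceeds it. On 0-1 instances, dropping the nonbinding bounds multiplies the fraction by about $0.631$, or by about $0.739$ if all bases, feasible or not, may be used. Models that drop the integrality of the nonbasic variables close a vanishing fraction, and so does any fixed number of rounds of split cuts.

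**Mathematics Subject Classification** 90C11 (Mixed integer programming)

## 1 Overview

A multi-row relaxation keeps $k$ rows of a simplex tableau and discards the others. Its strength depends on $k$, and on which integrality and bound constraints are retained. Louveaux, Poirrier and Salvagnin [17] measured the effect of both choices with a general-purpose separator. In this paper, we compute that effect asymptotically for a classical distribution of random integer programs.

We consider the same five relaxations as [17]. The intersection cut model $P_I$ [1] retains the integrality of the basic variables and the binding bounds of the nonbasic ones. The model $P_{S\text{-free}}$ restores the bounds of the basic variables, and $P_{IU}$ restores the nonbinding bounds of the nonbasic variables. The model $P_{\rm lifting}$ restores the integrality of the nonbasic variables, which makes it a corner relaxation [14]. Finally, $P_{\rm full}$ restores all of these constraints.

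In the two-row experiments of [17] on MIPLIB 3, $P_I$ closes 29.1% of the gap, each partial strengthening closes about 31%, and $P_{\rm full}$ closes 37.5%. The figure for $P_{\rm lifting}$ is reported as uncertain, since separation was rarely exact. With up to fifteen rows, the gap closed stays below 39%. Such experiments cannot tell whether a plateau is due to the models themselves, or to the necessarily small selection of rows, bases and rounds.

We settle this question for random multidimensional knapsack problems with a fixed number $m$ of constraints and continuous slacks. There, the limiting gap closed is $(k/m)^2$ times an explicit constant that depends on the model and on the variable bounds. The constant is zero for $P_I$, $P_{S\text{-free}}$ and $P_{IU}$, strictly between zero and one for $P_{\rm lifting}$, and one for $P_{\rm full}$. For $P_{\rm full}$, the limit is the same for a single model as for any fixed number of rounds with all possible aggregations. In particular, one $(k+1)$-row model closes more gap than any fixed number of rounds of all $k$-row cuts, for every $k<m$.

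We now review the closest earlier results.

Basu, Cornuéjols and Molinaro [3], He, Ahmed and Nemhauser [15] and Del Pia, Wagner and Weismantel [9] compare split cuts with other two-row cuts on average. They work in the model $P_I$, where the nonbasic variables are continuous. Basu et al. [2] give the worst-case comparison for that model.

Bodur et al. [4] and Dey, Iroume and Wang [11] bound the worst-case strength of cuts from $k$ aggregated rows, for packing, covering and sign-pattern problems. Fischetti and Monaci [13] assess the corner relaxation experimentally, and find it weaker in the presence of many binary variables. The constants that we obtain show the same trend.

Lueker [19] and Dyer and Frieze [12] bound the integrality gap of random 0-1 knapsack problems by $O(\log^2n/n)$, for one and for several constraints respectively. Borst et al. [5] and Borst, Dadush and Mikulincer [6] treat other distributions. These works concern the integer program itself. We know of no earlier result that determines the gap closed on such instances by one of the above models with $k<m$ rows.

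Our proofs rest on a count. To satisfy $k$ rows with slacks of order $1/n$, one needs about $n^k$ integer vectors to choose from. The small reduced costs are spaced roughly $1/n$ apart, so counting cheap vectors amounts to counting integer partitions, whose multiplicities are bounded if the model keeps upper bounds. A count of this type appears in the analysis of branch-and-bound by Dey, Dubey and Molinaro [10] and in [5], and the associated product measures are classical [22].

The main difficulty is to exhibit one fractional point that survives all cuts, although the aggregations are chosen after the instance is known. For this, we combine Fourier inversion, as in [6], with an induction on protected points in the manner of Chvátal, Cook and Hartmann [7].

In Sect. 2, we define the closures and state the two theorems. Sect. 3 describes the optimal tableau, and Sect. 4 constructs the cuts that close the announced gap. Sect. 5 develops the probabilistic tools for the converse. The proofs are completed in Sects. 6 and 7.

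## 2 Models and closures

Fix integers $m,u\ge1$ and a real $\beta\in(0,1/2)$. The entries of $c\in\mathbb R^n$ and $A=(a_1,\dots,a_n)\in\mathbb R^{m\times n}$ are independent and uniform in $[0,1]$. With $b=\beta un\mathbf 1$, we consider
$$\max\{c^Tx:x\in P\cap\mathbb Z^n\},\qquad P=\{x\in[0,u]^n:Ax\le b\}.$$
For $Q\subseteq P$, the bound improvement and the gap closed are
$$\Delta(Q)=\max_{x\in P}c^Tx-\sup_{x\in Q}c^Tx,\qquad {\rm gc}(Q)=\frac{\Delta(Q)}{\Delta(P\cap\mathbb Z^n)}.$$
All parameters other than $n$ are fixed. We write w.h.p. for "with probability tending to one". For random quantities, $o(1)$ denotes convergence to zero in probability. We let $L=\log n$ be the natural logarithm, and $|\cdot|$ the Euclidean norm.

We will see that w.h.p. the optimal basis $B$ consists of $m$ structural variables. A set $I\subseteq B$ of size $k$ selects $k$ tableau rows, from which we build three subsets of $P$.

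- $Q_{\rm full}(I)$ is obtained by adding all cuts from the model $P_{\rm full}$ on these rows.
- $Q_{\rm opt}(I)$ is obtained in the same way from $P_{\rm lifting}$.
- $Q_{\rm all}(I)$ uses $P_{\rm lifting}$ on the rows $I$, for every basis that results from moving nonbasic variables to their other bound. These bases need not be feasible.

We compare these sets with much stronger closures.

**Definition 1** Let $Q\subseteq\mathbb R^n$ be convex and $D\subseteq\mathbb Z^n$. Take any finite system $Gx\le g$ valid for $Q$, and any real matrix $\Lambda$ with $k$ rows. A *$k$-row cut with domain $D$* is a valid inequality for
$$\{(x,\sigma):\ x\in D,\ \sigma\ge0,\ \Lambda(Gx+\sigma-g)=0\},\tag{1}$$
in which the continuous vector $\sigma$ is then replaced by $g-Gx$. For a family $\mathcal D$ of domains, $\mathcal M_k(Q,\mathcal D)$ is the set of points of $Q$ that satisfy all $k$-row cuts with a domain in $\mathcal D$. Its $r$-fold iterate is $\mathcal M^r_k(Q,\mathcal D)$.

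We use three families. In each of them, all of $x$ is integer.

- In $\mathcal D_{\rm full}$, every variable keeps both bounds.
- In $\mathcal D_{\rm opt}$, the variables of $B$ keep both bounds. The others keep the bound that is binding at the optimum over $P$.
- $\mathcal D_{\rm all}$ contains every domain in which at most $m$ variables keep both bounds and each other variable keeps one.

A tableau row is a linear combination of the constraints. Hence $\mathcal M_k^r(P,\mathcal D_\star)\subseteq Q_\star(I)$ for $\star\in\{{\rm full},{\rm opt},{\rm all}\}$. For $k\le m$, the family $\mathcal D_{\rm all}$ covers the $k$-row models $P_{\rm lifting}$ of all bases in all rounds, with or without bounds on the basic variables.

**Definition 2** The *$k$-dimensional lattice closure* [8] of a convex set $Q$ is
$$\mathcal S_k(Q)=\bigcap_{\Pi\in\mathbb Z^{k\times n}}{\rm conv}\{x\in Q:\Pi x\in\mathbb Z^k\}.$$

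The set $\mathcal S_1(Q)$ is the split closure, so it satisfies all Gomory mixed-integer cuts. The set $\mathcal S_k(Q)$ satisfies all cuts from the $k$-row models $P_I$, $P_{S\text{-free}}$ and $P_{IU}$ of any basis, since these models have only $k$ integer variables.

Our results involve the constants
$$\Phi_{\rm full}=\frac{\pi^2}6\,\frac u{u+1},\quad \Phi_{\rm opt}=\frac12\int_0^{u}\log^2\Big(1+\frac1z\Big)dz,\quad \Phi_{\rm all}=\frac12\int_0^{u/2}\log^2\Big(1+\frac1z\Big)dz .$$

**Theorem 1** *Fix $1\le k\le m$, $r\ge1$ and $\star\in\{{\rm full},{\rm opt},{\rm all}\}$. For every choice $I$ of $k$ rows of the optimal tableau, both ${\rm gc}(Q_\star(I))$ and ${\rm gc}(\mathcal M^r_k(P,\mathcal D_\star))$ are equal to*
$$\frac{\Phi_{\rm full}}{\Phi_\star}\Big(\frac km\Big)^2+o(1).$$

**Theorem 2** *For all fixed $k,r\ge1$, ${\rm gc}(\mathcal S_k^r(P))=o(1)$.*

Theorem 1 also applies to every relaxation that lies between its two sets. Table 1 gives numerical values.

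**Table 1** Constraints kept, and limit of the gap closed divided by $(k/m)^2$

| Model | Basic bounds | Nonbasic integrality | Nonbinding bounds | $u=1$ | $u=2$ | $u=5$ |
|---|---|---|---|---|---|---|
| $P_I$ | | | | 0 | 0 | 0 |
| $P_{S\text{-free}}$ | ✓ | | | 0 | 0 | 0 |
| $P_{IU}$ | | | ✓ | 0 | 0 | 0 |
| $P_{\rm lifting}$, optimal basis | | ✓ | | 0.631 | 0.760 | 0.882 |
| $P_{\rm lifting}$, all bases | | ✓ | | 0.739 | 0.842 | 0.928 |
| $P_{\rm full}$ | ✓ | ✓ | ✓ | 1 | 1 | 1 |

## 3 The optimal tableau of a random instance

For $y\ge0$, let $\psi(y)=\beta\mathbf 1^Ty+\mathbb E(c_1-y^Ta_1)^+$. This function is convex, with gradient $\beta\mathbf 1-\mathbb E[a_1(1-y^Ta_1)^+]$. By symmetry, and because $0<\beta<1/2$, the gradient vanishes at a positive multiple $\bar y$ of $\mathbf 1$. The Hessian there is $\mathbb E[a_1a_1^T1_{\{\bar y^Ta_1<1\}}]$, which is positive definite. We set $\rho=2\Pr[\bar y^Ta_1\le1]$.

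**Lemma 1** *If $y$ is the optimal dual vector of the constraints $Ax\le b$, then $\sqrt n\,|y-\bar y|$ is bounded in probability.*

*Proof* Let $\sigma$ be the optimal slack vector. Almost surely, at most $m$ columns have zero reduced cost. The functions $(c,a)\mapsto a_i1_{\{c>y^Ta\}}$ form a bounded Vapnik–Chervonenkis class, so their empirical means converge uniformly at rate $n^{-1/2}$ [21, Sects. 2.6 and 2.14]. Thus $\sigma/(un)=\nabla\psi(y)+e$, where $\sqrt n|e|$ is bounded in probability. By complementarity, $\sigma^T(y-\bar y)\le0$. Therefore
$$|e|\,|y-\bar y|\ge\nabla\psi(y)^T(y-\bar y)\ge\psi(y)-\psi(\bar y)=\Omega\big(\min(|y-\bar y|,|y-\bar y|^2)\big).\qquad\square$$

In particular, $y>0$ w.h.p., and all slacks are nonbasic. Let $x^*$ be the optimal vertex and $f=x^*_B$. For a nonbasic structural variable $j$, put $d_j=|c_j-y^Ta_j|$. Let $(s_j,v_j)=(x_j,a_j)$ if $x_j^*=0$, and $(s_j,v_j)=(u-x_j,-a_j)$ otherwise. With $\sigma=b-Ax$, the tableau reads
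$$x_B=f-A_B^{-1}\Big(\sum_jv_js_j+\sigma\Big),\qquad c^T(x^*-x)=\sum_jd_js_j+y^T\sigma.\tag{2}$$
We call $c^T(x^*-x)$ the *loss* of $x$. Let $J=\{j\notin B:d_j\le n^{-1/2}\}$. All our arguments depend only on the *core* $(A_B,y,f,(d_j,v_j)_{j\in J})$, where the pairs are listed by increasing $d_j$.

The optimality of $B$ creates dependencies within the core. To remove them, we define a *reference law* for each $R>0$. Under it, $A_B$, $y$ and $f$ are independent. They are uniform in $[0,1]^{m\times m}$, in the ball of radius $Rn^{-1/2}$ around $\bar y$, and in $[0,u]^m$, respectively. The pairs $(d_j,v_j)$ are computed from $y$ and from $n-m$ further independent uniform columns, with $v_j=-a_j$ exactly when $c_j>y^Ta_j$.

**Lemma 2** *A property of the core that holds w.h.p. under the reference law, for every fixed $R$, holds w.h.p. for the optimal tableau.*

*Proof* For a fixed set $B$ of $m$ columns, define a core through $y=A_B^{-T}c_B$ and
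$$f=A_B^{-1}\Big(b-u\sum_{j\notin B:\,c_j>y^Ta_j}a_j\Big).$$
If $B$ is optimal, this is the true core and $f\in[0,u]^m$. The density of $(A_B,y)$ is at most $|\det A_B|\le m!$. For $y$ in the ball, this is $O(n^{-m/2})$ times the reference density.

Fix $(A_B,y)$ with $y$ in the ball. The other columns have the same law as in the reference model. Condition on the set of indices with $c_j-y^Ta_j>n^{-1/2}$, and on all columns outside that set. Except with probability $e^{-\Omega(n)}$, the set has $\Omega(n)$ elements. Its vectors $a_j$ are independent, with a bounded log-concave density proportional to $(1-n^{-1/2}-y^Ta)^+$ on $[0,1]^m$.

Their sum is therefore log-concave, and the eigenvalues of its covariance are $\Omega(n)$. An isotropic log-concave density on $\mathbb R^m$ is bounded by a function of $m$ [18, Theorem 5.14]. So the sum has density $O(n^{-m/2})$, and so does $f$.

We now sum over the $\binom nm$ sets $B$. The probability that the property fails and $|y-\bar y|\le Rn^{-1/2}$ is at most a constant, depending on $R$, times the reference probability of failure, plus $o(1)$. Lemma 1 completes the proof. $\square$

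From now on, we work under the reference law. There, $\|A_B^{-1}\|\le L$ w.h.p. Given $y$, the $d_j$ are independent, with density $\rho+o(1)$ uniformly on $[0,n^{-1/2}]$. Given also $d_j=d$, the vector $v_j$ is uniform on
$$\{a\in[0,1]^m:d\le y^Ta\le1+d\}\ \cup\ \{-a:a\in[0,1]^m,\ y^Ta\le1-d\}.$$
Hence, conditionally on $y$ and on all $d_j$, the vectors $v_j$ with $j\in J$ are independent and lie in $[-1,1]^m$. Their densities are at most $2/\rho$, and their means are $o(1)$.

## 4 Cuts from one tableau and from several tableaux

The largest entropy of a distribution on $\mathbb Z_+$ with mean $z$ is $h(z)=(1+z)\log(1+z)-z\log z$. For $z\in[0,u]$, let $h_{\rm full}(z)$ be the corresponding maximum over distributions on $\{0,\dots,u\}$. Let $h_{\rm opt}(z)=h(z)$ and $h_{\rm all}(z)=h(\min(z,u-z))$. For $t\ge0$, define
$$\varphi_\star(t)=\max_{0\le z\le u}\big(h_\star(z)-tz\big).\tag{3}$$
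Then $\varphi_{\rm full}(t)=\log\sum_{i=0}^ue^{-it}$. In the other two cases, put $\bar u=u$ for opt and $\bar u=u/2$ for all, and let $t_0=\log(1+1/\bar u)$. Since $h'(z)=\log(1+1/z)$,
$$\varphi_\star(t)=-\log\big(1-e^{-\max(t,t_0)}\big)+\bar u\,(t_0-t)^+=\int_0^{\bar u}(h'(z)-t)^+dz .$$
In all three cases, $\int_0^\infty\varphi_\star(t)\,dt=\Phi_\star$.

**Proposition 1** *W.h.p., $\Delta(Q_\star(I))\ge\big(\frac{k^2}{4\Phi_\star}-o(1)\big)\frac{L^2}{\rho n}$ for every set $I$ of $k$ rows.*

*Proof* There are boundedly many sets $I$, so we fix one. Let $0<\delta<k/2$, $\gamma=2\Phi_\star\rho n/(kL)$ and $t_j=\gamma d_j$. Put $w_j=t_j$ if $\star={\rm full}$, and $w_j=\max(t_j,t_0)$ otherwise. Let $\Sigma_j$ be the sum of $e^{-iw_j}$ over the values $i$ that the model allows for $s_j$. Consider the inequality
$$\sum_jw_js_j+\gamma\,y^T\sigma\ \ge\ \bar w:=(k-\delta)L-\sum_{j\in J}\log\Sigma_j.\tag{4}$$

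Suppose that a point of the model violates (4). All terms on the left are nonnegative and $\bar w\le kL$. Thus $s_j=0$ for $j\notin J$, and $|\sigma|=O(L^2/n)$. Moreover, $s$ belongs to a set that does not depend on $f$ and has at most $e^{\bar w}\prod_{j\in J}\Sigma_j=n^{k-\delta}$ elements.

By (2) and the integrality of $x_I$, the vector $f_I$ then lies within $O(L^3/n)$, modulo $\mathbb Z^k$, of one of $n^{k-\delta}$ given points. But $f_I$ is uniform modulo $\mathbb Z^k$. Conditionally on everything except $f$, with $\|A_B^{-1}\|\le L$, the inequality (4) is therefore invalid with probability at most $n^{-\delta/2}$.

We deduce that w.h.p. every point of $Q_\star(I)$ satisfies
$$\sum_jt_js_j+\gamma\,y^T\sigma\ \ge\ (k-\delta-o(1))L-\sum_{j\in J}\varphi_\star(t_j).\tag{5}$$
For $\star={\rm full}$, this is (4). For $\star={\rm opt}$, it follows from (4) and the constraints $s_j\le u$ of $P$.

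For $\star={\rm all}$, draw a set $F$ by including each $j$ with $t_j<t_0$ independently, with probability $(1-t_j/t_0)/2$. Moving the variables of $F$ to their other bound replaces $s_j$ by $u-s_j$ in (4), and the same probability estimate holds for each $F$. By Markov's inequality, w.h.p. the sets $F$ with an invalid inequality have total probability $o(1)$. For those sets, the left-hand side is still nonnegative on $P$. The average over $F$ of the $j$th term is $t_js_j+\frac u2(t_0-t_j)^+$, so averaging gives (5).

The sum $\sum_{j\in J}\varphi_\star(t_j)$ has mean $(1+o(1))\rho n\Phi_\star/\gamma=(k/2+o(1))L$ and variance $O(L)$. By (2) and (5), the loss is at least $(k/2-\delta-o(1))L/\gamma$. We conclude by letting $\delta\to0$. $\square$

## 5 Towards a point that no cut separates

Fix $\kappa>0$ and let $N=\lfloor\kappa L\rfloor$. Number the nonbasic columns by increasing $d_j$. By Chebyshev's inequality and monotonicity, w.h.p.
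$$d_j=\frac{j+o(L)}{\rho n}\quad\text{uniformly for }j\le N.\tag{6}$$
We condition on $y$ and the $d_j$, and set $V=(v_1,\dots,v_N)$. A vector indexed by a subset of $[N]$ is extended by zeros when needed. We write $\|t\|_{\mathbb Z}$ for the distance from $t$ to the nearest integer. Throughout Sects. 5 and 6, $k\le m$.

The goal of this section is Proposition 2, which places a fractional point in the convex hull of the near-solutions of every system of $k$ aggregated rows. We first need Lemmas 3 and 4.

**Lemma 3** *For every $\alpha>0$ there is $\alpha'>0$ such that w.h.p. the following holds. For each $\theta\in\mathbb R^m$ with $|\theta|\le n^{m+3}$, all but $\alpha N$ indices $j\le N$ satisfy $\|\theta^Tv_j\|_{\mathbb Z}\ge\alpha'\min(1,|\theta|)$.*

*Proof* If $|\theta|\le1/(2\sqrt m)$, then $\|\theta^Tv_j\|_{\mathbb Z}=|\theta^Tv_j|$. By homogeneity, it suffices to treat $|\theta|\ge1/(2\sqrt m)$. For such $\theta$, the density bound gives $\Pr[\|\theta^Tv_j\|_{\mathbb Z}\le2\alpha']=O(\alpha')$. This event occurs for at least $\alpha N$ indices with probability at most $2^N(O(\alpha'))^{\alpha N}$. For small $\alpha'$, we can take a union bound over a net of mesh $\alpha'/\sqrt m$, which has $O(n^{m(m+3)})$ points. $\square$

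**Lemma 4** *Fix an integer $U$ and $\alpha>0$. Let $\mathcal T$ be a family of $n^{O(1)}$ pairs $(S,T)$ that does not depend on $V$. In each pair, $S\subseteq[N]$ has size at least $\alpha N$, and $T$ consists of at least $n^k$ vectors of $\{-U,\dots,U\}^N$ that vanish on $S$.*

*W.h.p., the following holds for all $(S,T)\in\mathcal T$, all $t\in\mathbb R^m$, and all $\Lambda\in\mathbb R^{k\times m}$ with orthonormal rows. If for each $x\in T$ there is $p\in[\frac14,\frac34]^S$ with $V(x+p)=t$, then there are $x\in T$ and $\chi\in\{0,1\}^S$ with*
$$|\Lambda(V(x+\chi)-t)|\le\frac1{4n}.$$

*Proof* The hypothesis forces $|t|=O(N)$. We may restrict $\Lambda$ and $t$ to nets of mesh $n^{-2}$, if we weaken the hypothesis to $|V(x+p)-t|\le1$ and prove the conclusion with $1/(8n)$. This leaves $n^{O(1)}$ quadruples $(S,T,\Lambda,t)$.

Split each $S$ into $S_1$ and $S_2$, where $|S_2|=\nu$ is a large constant. By Lemma 3, there is $\gamma\in(0,1/3)$, independent of $\nu$, such that w.h.p. every $S_1$ satisfies
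$$\sum_{j\in S_1}\|\theta^Tv_j\|^2_{\mathbb Z}\ge\gamma L\min(1,|\theta|^2)\quad\text{for all }|\theta|\le n^{m+3}.\tag{7}$$

(a) *Few pairs collide.* Let $C$ be the fraction of pairs $(x,x')\in T^2$ with $|\Lambda V(x-x')|\le1/n$. To bound $\mathbb EC^q$ for fixed $q$, draw $q$ independent pairs and consider their differences.

An affine space of dimension at most $q$ contains at most $(2U+1)^q$ points of $T$ (cf. Odlyzko [20]). So each difference lies in the span of the earlier ones with conditional probability $O(n^{-k})$. If the differences have rank $i$, they have a nonsingular integer minor of order $i$. Exposing the corresponding $i$ columns of $V$ last, we see that all $q$ pairs collide with probability $O(n^{-ki})$.

Hence $\mathbb EC^q=O(n^{-kq})$. Taking $q$ large, w.h.p. $C\le n^{-k+\gamma}$ for all quadruples.

(b) *Most targets are reached.* Let $\mathcal B$ be the set of points $w\in\mathbb R^k$ with $|w-\Lambda t|\le\sqrt m$ that are at distance more than $1/(8n)$ from every $\Lambda V(x+\chi)$ with $x\in T$ and $\chi\in\{0,1\}^{S_1}$. We show that (7), (a) and the hypothesis imply ${\rm vol}(\mathcal B)\le n^{-\gamma}$.

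Choose $T'\subseteq T$ with $|T'|=\Omega(|T|/N^m)$ whose image under $V$ lies in a unit cube. Let $p$ be the vector given by the hypothesis for one element of $T'$. We take the following variables independent:

- $X$ is uniform in $T'$;
- $\chi_j$ is Bernoulli with mean $p_j$, for $j\in S_1$;
- $Y$ is uniform in the centered cube of side $1/(8n\sqrt m)$ in $\mathbb R^k$.

The density $g$ of $\Lambda V(X+\chi)+Y$ vanishes on $\mathcal B$. Write $g=g_0+g_1$, where $g_0$ carries the frequencies $|\theta|\le1$ of the Fourier transform of $g$. By (7),
$$\big|\mathbb E\,e^{2\pi i\theta^T\Lambda V\chi}\big|^2=\prod_{j\in S_1}\big(1-4p_j(1-p_j)\sin^2(\pi\theta^T\Lambda v_j)\big)\le e^{-3\gamma L\min(1,|\theta|^2)}\tag{8}$$
for $|\theta|\le n^{m+3}$.

The density of $\Lambda VX+Y$ has squared $L^2$-norm $O(n^kN^{2m}C)\le n^{\gamma+o(1)}$. The squared Fourier transform of $Y$ has integral $O(n^{-2})$ over $|\theta|>n^{m+3}$. With (8), Plancherel's identity gives $\|g_1\|_2^2\le n^{-2\gamma+o(1)}$.

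Next, let $|w-\Lambda t|\le\sqrt m$. The vector $w'=w-\Lambda V(X+p_{S_1})-Y$ is always $O(1)$, and
$$g_0(w)=\mathbb E\int_{|\theta|\le1}e^{-2\pi i\theta^Tw'}\;\mathbb E_\chi\big[e^{2\pi i\theta^T\Lambda V(\chi-p_{S_1})}\big]\,d\theta .$$
For $|\theta|\le N^{-2/5}$, a Taylor expansion shows that the integrand is $(1+o(1))e^{-2\pi^2\theta^T\Sigma\theta}$, where $\Sigma$ is the covariance of $\Lambda V\chi$ and has norm $O(N)$. On the rest of the unit ball, the integrand is at most $e^{-\Omega(N^{1/5})}$ in modulus, by (8). Therefore $g_0(w)=\Omega(N^{-k/2})$. Since $g_1=-g_0$ on $\mathcal B$, we get ${\rm vol}(\mathcal B)=O(N^k\|g_1\|_2^2)\le n^{-\gamma}$.

(c) *The given target is reached.* If the conclusion fails, then $\Lambda(t-v_j)\in\mathcal B$ for every $j\in S_2$. The set $\mathcal B$ does not depend on these $\nu$ columns. So the probability that this occurs while ${\rm vol}(\mathcal B)\le n^{-\gamma}$ is $O(n^{-\gamma\nu})$. For large $\nu$, a union bound over the quadruples ends the proof. $\square$

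A *profile* is a continuous function $\zeta:[0,\kappa]\to(0,u)$. We fix one and set $\bar z_j=\zeta(j/L)$.

The density bound yields $\lambda_0>0$, depending only on $m$ and $\beta$, such that the eigenvalues of $\mathbb Ev_jv_j^T$ are at least $2\lambda_0$. Consider a given interval of $\Omega(N)$ indices. By the law of large numbers, w.h.p. every set $S$ obtained from it by deleting at most $\sqrt N$ indices satisfies
$$|V_S\bar z_S|+|V_S\mathbf 1|=o(N),\qquad \|V_S^+t\|_\infty\le\frac{\sqrt m\,|t|}{\lambda_0|S|}\quad(t\in\mathbb R^m).\tag{9}$$
Here $V_S^+=V_S^T(V_SV_S^T)^{-1}$ is a right inverse of $V_S$. We choose $\eta>0$ so small that
$$(r+3)\eta\le\zeta\le u-(r+3)\eta\qquad\text{and}\qquad8m(r+2)\eta\le\lambda_0.\tag{10}$$

Call a set $D_j$ of values for $s_j$ *allowed* if it is $\{0,\dots,u\}$ when $\star={\rm full}$, if it is $\mathbb Z_+$ when $\star={\rm opt}$, and if it is $\mathbb Z_+$ or $u-\mathbb Z_+$ when $\star={\rm all}$. Suppose that
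$$\int_0^\kappa h_\star(\zeta(t))\,dt>k.\tag{11}$$
By continuity, we can decrease $\eta$ and find an integer $U\ge u$ and $\delta>0$ with the following property. For all allowed sets $D_j$ and all $z$ with $\|z-\bar z\|_\infty\le(r+2)\eta$, there are distributions on $D_j\cap[-U,U]$ with means $z_j$ and total entropy at least $(k+\delta)L$. Let $\ell=k+m$.

**Proposition 2** *Assume (11). For every $C\ge1$ there is $\tau>0$ such that w.h.p. the following holds. Take any*

- *set $\Gamma\subseteq[N]$ that omits at most $\sqrt N$ indices, with allowed sets $D_j$ for $j\in\Gamma$;*
- *point $z\in\mathbb R^\Gamma$ with $|z_j-\bar z_j|\le(r+1)\eta$ for $j\in\Gamma$;*
- *matrix $\Lambda\in\mathbb R^{k\times m}$ with orthonormal rows;*
- *matrix $W$ with at most $\ell$ rows, each of $\ell_1$-norm at most $C$ and $\ell_\infty$-norm at most $\tau$.*

*Then $z$ is in the convex hull of*
$$\mathcal X=\Big\{x\in\prod_{j\in\Gamma}\big(D_j\cap[-U,U]\big):\ |\Lambda V(x-z)|\le\frac1{2n},\ \ |W(x-z)|\le\frac14\Big\}.$$

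*Proof* The set $\mathcal X$ is finite. It thus suffices to find, for every $w\in\mathbb R^\Gamma$, a point $x^\circ\in\mathcal X$ with $w^T(x^\circ-z)\ge0$.

Let $e\in\mathbb R^\Gamma$ maximize $w^Te$ subject to $\|e\|_\infty\le1$ and $\Lambda Ve=0$. By duality, $w=w_0+V_\Gamma^T\Lambda^T\lambda$ with $\|w_0\|_1=w^Te$. After scaling, $\|w_0\|_1\in\{0,1\}$. Put $\eta'=\min(\eta,1/(16C\sqrt\ell))$ and $z'=z+\eta'e$.

We choose the constants $\tau$, then a large integer $q$, then a small $\varepsilon$, in that order. Split $[N]$ into $q$ intervals of nearly equal size. On one of them, $w_0$ and the rows of $W/C$ have total $\ell_1$-norm at most $(\ell+1)/q$. Let $S$ be the intersection of that interval with $\Gamma$, and let $z''$ be $z'$ with its entries in $S$ set to zero.

For large $q$, there is a product distribution on the sets $D_j\cap[-U,U]$, $j\in\Gamma\setminus S$, with mean $z''$ and entropy at least $(k+\delta/2)L$. Under it, consider the conditions
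$$w_0^T(x-z'')\ge-\frac{\eta'}4,\qquad|W(x-z'')|\le\frac1{16},\qquad|V(x-z'')|\le N^{2/3}.\tag{12}$$
The first holds with probability at least $\eta'/(8U+\eta')$, because its left-hand side has mean zero and is at most $2U$. By Chebyshev's inequality, the second fails with probability at most $256\ell U^2C\tau$, and the third with probability $o(1)$. For small $\tau$, all three hold with probability $\Omega(1)$. The logarithm of the probability of $x$ has variance $O(N)$. Hence at least $n^{k+\delta/4}$ points satisfy (12).

Stack $w_0^T$, $W/C$ and $V/N$ into a matrix $\hat W$, whose rows have $\ell_1$-norm at most one. Round its entries towards zero to multiples of $\varepsilon/N$, and call the result $\tilde W$. A *cell* is the set of points $x$, in a product of integer intervals within $[-U,U]$, for which $\tilde Wx$ lies in a given cube of the grid of mesh $\varepsilon$.

There are $e^{O(N)}=n^{O(1)}$ possible matrices $\tilde W$, products of intervals, cubes and sets $S$. The family of all possible pairs ($S$, cell) does not depend on $V$. So Lemma 4 applies to those pairs that meet its size and support conditions.

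Take the intervals $D_j\cap[-U,U]$ on $\Gamma\setminus S$, and $\{0\}$ elsewhere. Only $O(1)$ cells are then nonempty, so one of them, $T$, contains $n^k$ points satisfying (12). On $T$, each coordinate of $\hat Wx$ varies by at most $3U\varepsilon$.

Let $t=Vz'+\Lambda^T\lambda/(4n|\lambda|)$, omitting the second term if $\lambda=0$. By (9) and (12), every $x\in T$ satisfies
$$\big|t-Vx-\tfrac12V_S\mathbf 1\big|\le\sqrt m\,(r+2)\eta\,|S|+O(\varepsilon N).$$
By (9) and (10), there is thus $p\in\mathbb R^S$ with $V(x+p)=t$ and $|p_j-\frac12|\le\frac18+O(\varepsilon q)\le\frac14$.

Lemma 4 now provides $x^\circ=x+\chi$ with $x\in T$ and $|\Lambda(Vx^\circ-t)|\le1/(4n)$. Since $\Lambda Vz'=\Lambda Vz$, this gives
$$|\Lambda V(x^\circ-z)|\le\frac1{2n}\qquad\text{and}\qquad\lambda^T\Lambda V(x^\circ-z')\ge0.$$
The coordinates in $S$ contribute $O(1/q)$ to $w_0^T(x^\circ-z')$ and to $W(x^\circ-z')$. For large $q$ and small $\varepsilon$, (12) therefore yields
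$$w_0^T(x^\circ-z')\ge-\frac{\eta'}2\|w_0\|_1\qquad\text{and}\qquad|W(x^\circ-z')|\le\frac18.$$
As $|W(z'-z)|\le1/16$, we have $x^\circ\in\mathcal X$. Finally,
$$w^T(x^\circ-z)=w_0^T(x^\circ-z')+\lambda^T\Lambda V(x^\circ-z')+\eta'\|w_0\|_1\ge0.\qquad\square$$

## 6 Strengthened models in several rounds

We identify $z\in\mathbb R^N$ with the point of $\mathbb R^n$ that has $s_j=z_j$ for $j\le N$, $s_j=0$ for the other nonbasic variables, and $x_B=0$. By (2), its slack vector is $\sigma(z)=A_Bf-Vz$.

Given a constant $M$ and $1\le i\le r+1$, let $Z_i$ be the set of points $z\in[0,u]^N$ such that

- $|z_j-\bar z_j|\le i\eta$ for all indices $j$, with at most $iM$ exceptions;
- $\big|\sigma(z)-\frac{r+1}n\mathbf 1\big|\le\frac in$.

Then $Z_1\subseteq\dots\subseteq Z_{r+1}\subseteq P$. By (9), we can move each coordinate of $\bar z$ by $o(1)$ to obtain a point $z^\circ\in Z_1$ with slack $\frac{r+1}n\mathbf 1$. By (2) and (6),
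$$\text{the loss of }z^\circ\text{ is }\Big(\int_0^\kappa t\,\zeta(t)\,dt+o(1)\Big)\frac{L^2}{\rho n}.\tag{13}$$

We will repeatedly use the following operation. Suppose that $O(1)$ coordinates of $z$ are changed by a bounded random vector $e$ of mean zero, and let $\Gamma$ omit these and $O(1)$ other indices. To *compensate* the change, we add $-V_\Gamma^+Ve$ to $z_\Gamma$. This preserves the mean of $z$ and restores the value of $Vz$. It moves each coordinate in $\Gamma$ by $O(1/N)$.

**Lemma 5** *In the setting of Definition 1, let $\Pi=\Lambda G$. Suppose that there is a finitely supported random pair $(x,x')\in D\times Q$ with $\Pi x=\Pi x'$ and $\mathbb Ex=\mathbb Ex'=z$. Then $z$ satisfies every cut from the model (1).*

*Proof* The point $(x,\,g-Gx')$ belongs to (1), and its mean is $(z,\,g-Gz)$. $\square$

**Proposition 3** *Assume (11). There is a constant $M$ such that w.h.p., for every $i\le r$ and every convex set $Q\supseteq Z_{i+1}$, we have $Z_i\subseteq\mathcal M_k(Q,\mathcal D_\star)$.*

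*Proof* Let $C=2\sqrt\ell/\eta$, and take $\tau$ from Proposition 2. Choose an integer $p>\ell$ with $2\sqrt\ell/(p-\ell)\le\tau$. Set $q=\lceil u/\eta\rceil$ and $M=m+\ell pq$.

Fix $z\in Z_i$, a domain $D\in\mathcal D_\star$, and a real matrix $\Pi$ with $k$ rows. We construct the pair required by Lemma 5, with $x'\in Z_{i+1}$. Both points keep the variables outside $[N]$ at their fixed integer values. We may therefore view $\Pi$ as a $k\times N$ matrix acting on the $s_j$. Let $\hat\Pi$ be the $\ell\times N$ matrix formed by $\Pi$ on top of $V$.

(a) *Removing the dominant columns.* Let $E$ contain the exceptional indices of $z$. If $\star={\rm all}$, it also contains the indices in $[N]$ where $D$ keeps both bounds. Outside $E$, we pick $pq$ disjoint sets of columns of $\hat\Pi$ in turn. Each set is a basis of maximum volume among the columns not yet picked. Let $H$ be their union, and $\Gamma=[N]\setminus(E\cup H)$.

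By Cramer's rule, every column indexed by $\Gamma$ is a combination, with coefficients in $[-1,1]$, of each of these bases. We arrange the bases in $q$ groups of $p$.

(b) *Rounding on $E\cup H$.* Choose one group uniformly at random, let $H_0$ be its set of indices, and set its coordinates to $1/2$. Give every other coordinate $j\in H$ a random value in $\{0,\dots,u\}$ with conditional mean $(qz_j-\frac12)/(q-1)$. This is possible because $\eta\le z_j\le u-\eta$. Round the coordinates in $E$ at random to $\{0,\dots,u\}$, preserving their means. The resulting point $\tilde z$ has mean $z$.

Let $e$ be a vertex of $\{e\in[-\frac12,\frac12]^{H_0}:\hat\Pi e=0\}$. All but $\ell$ of its entries are $\pm\frac12$. Choose $\chi\in\{\pm\frac12\}^{H_0}$ with $\chi_je_j\ge0$. With a common uniform random sign, put
$$\hat x=\tilde z\pm\chi,\qquad\hat z=\tilde z\pm(\chi-e).$$
Compensate the change from $z$ to $\hat z$ on $\Gamma$, and add the same correction to $\hat x$. The pair $(\hat x,\hat z)$ has mean $(z,z)$, and it has the following properties.

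- $\hat\Pi\hat x=\hat\Pi\hat z$ and $V\hat z=Vz$.
- On $E\cup H$, both points lie in $[0,u]$, and $\hat x$ is integer.
- On $\Gamma$, $\hat x_j=\hat z_j=z_j+O(1/N)$.
- On at least $p-\ell$ of the bases, all coordinates of $\hat z$ equal $1/2$.

It remains to write each outcome $(\hat x,\hat z)$ as the mean of admissible pairs $(x,x')$.

(c) *The room around $\hat z$.* Let $K$ be the box defined by $|e_j|\le\frac12$ on these $p-\ell$ bases, $|e_j|\le\eta/2$ on $\Gamma$, and $e_j=0$ elsewhere. Then
$$\hat z+e\in Z_{i+1}\quad\text{whenever }e\in K\text{ and }|Ve|\le1/n.\tag{14}$$
Let $\mathcal Y$ be the linear span of $\hat\Pi K$. By John's theorem, $\mathcal Y$ has a Euclidean norm $\|\cdot\|$ whose unit ball is contained in $\hat\Pi K$ and whose ball of radius $\sqrt\ell$ contains $\hat\Pi K$.

Express the columns of $\hat\Pi$ indexed by $\Gamma$ in an orthonormal basis for this norm, and call the resulting matrix $W$. Its rows have $\ell_1$-norm at most $2\sqrt\ell/\eta=C$. By (a), each such column multiplied by $(p-\ell)/2$ lies in $\hat\Pi K$. So the entries of $W$ are at most $\tau$ in absolute value.

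Write the elements of $\mathcal Y$ as $(\pi,v)\in\mathbb R^k\times\mathbb R^m$. The projection onto $v$ is surjective, by (9). The orthogonal complement in $\mathcal Y$ of $\{(\pi,0)\in\mathcal Y\}$ is therefore the graph $\{(\Theta v,v):v\in\mathbb R^m\}$ of a linear map $\Theta$ of rank at most $k$. The vector $(\Theta v,v)$ has the least norm among those with second component $v$. Comparing it with $\hat\Pi V_\Gamma^+v$ gives
$$\|(\Theta v,v)\|=O(|v|/N).\tag{15}$$
Choose $\Lambda\in\mathbb R^{k\times m}$ with orthonormal rows such that $\Theta=\Theta\Lambda^T\Lambda$.

(d) *Rounding on $\Gamma$.* By Proposition 2, $\hat x$ is the mean of a random point $x\in D$ that agrees with $\hat x$ outside $\Gamma$, and for which $(\pi,v)=\hat\Pi(x-\hat x)$ satisfies
$$\|(\pi,v)\|\le\frac14,\qquad|\Lambda v|\le\frac1{2n}.$$
Put $v'=\Lambda^T\Lambda v$. Then $|v'|\le1/(2n)$ and $\Theta v'=\Theta v$, so
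$$(\pi,v')=(\pi-\Theta v,\,0)+(\Theta v',v').$$
The first term is an orthogonal projection of $(\pi,v)$, and the second is $o(1)$ by (15). Hence $\|(\pi,v')\|\le\frac12$, and there is $e(x)\in\frac12K$ with $\hat\Pi e(x)=(\pi,v')$. Define
$$x'=\hat z+e(x)-\mathbb E\,e(x).$$
This point has mean $\hat z$, and it lies in $Z_{i+1}$ by (14). Since $\Pi\,\mathbb Ee(x)=\Pi\,\mathbb E(x-\hat x)=0$, we obtain $\Pi x'=\Pi\hat z+\Pi(x-\hat x)=\Pi x$. $\square$

*Proof of Theorem 1* The function $h_\star$ is strictly concave. So the maximizer $z(t)$ in (3) is continuous, and $\varphi_\star'(t)=-z(t)$. Integrating by parts,
$$\int_0^\infty t\,z(t)\,dt=\Phi_\star,\qquad\int_0^\infty h_\star(z(t))\,dt=2\Phi_\star.$$
For $0<\xi<2\Phi_\star/k$, the function $t\mapsto z(\xi t)$ thus has entropy integral greater than $k$ and first moment $\Phi_\star/\xi^2$. We take $\xi$ close to $2\Phi_\star/k$, truncate this function to a long interval, and move it slightly into $(0,u)$. For any $\varepsilon>0$, this yields a profile that satisfies (11) and
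$$\int_0^\kappa t\,\zeta(t)\,dt\le\frac{k^2}{4\Phi_\star}+\varepsilon.$$

Starting from $Z_{r+1}\subseteq P$, we apply Proposition 3 $r$ times and get $z^\circ\in\mathcal M_k^r(P,\mathcal D_\star)$. By (13), Proposition 1 and Lemma 2, both $\Delta(Q_\star(I))$ and $\Delta(\mathcal M_k^r(P,\mathcal D_\star))$ are equal to
$$\Big(\frac{k^2}{4\Phi_\star}+o(1)\Big)\frac{L^2}{\rho n}.\tag{16}$$
Finally, $\mathcal M_m(P,\mathcal D_{\rm full})={\rm conv}(P\cap\mathbb Z^n)$. So the denominator of ${\rm gc}$ is (16) with $k=m$ and $\star={\rm full}$. $\square$

## 7 Gomory mixed-integer and intersection cuts

For lattice closures, the entropy condition (11) is not needed. We take the profile $\zeta\equiv1/2$ on an arbitrarily short interval $[0,\kappa]$, choose $\eta$ as in (10), and keep the sets $Z_i$. In this section, $k$ may exceed $m$.

We use the flatness theorem [16]. It provides a constant $\omega_k$ such that every convex body of dimension at most $k$ without integer points has width at most $\omega_k$ along some nonzero integer vector.

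**Proposition 4** *There is a constant $M$ such that w.h.p., for every $i\le r$ and every convex set $Q\supseteq Z_{i+1}$, we have $Z_i\subseteq\mathcal S_k(Q)$.*

*Proof* Fix $z\in Z_i$ and an integer matrix $\Pi$ with $k$ rows. We show that $z$ is a convex combination of points $x\in Z_{i+1}$ with $\Pi x\in\mathbb Z^k$.

Round the exceptional coordinates of $z$ at random, preserving their means, and compensate. It suffices to treat each outcome, which we again call $z$. It is integer outside the set $\Gamma$ of the remaining indices, so only the columns $\Pi_\Gamma$ matter. Replace the rows of $\Pi_\Gamma$ by a basis of the lattice that they generate. If that basis is empty, we are done. Otherwise, let
$$K=\{e\in\mathbb R^\Gamma:\ \|e\|_\infty\le\eta/2,\ |Ve|\le1/n\}.$$
As long as at most $(i+1)M$ indices lie outside $\Gamma$, we have $z+K\subseteq Z_{i+1}$.

Suppose that $z$ is not in the convex hull of the points $x\in z+K$ with $\Pi_\Gamma x_\Gamma$ integer. Then some $w$ satisfies $w^T(x-z)<0$ for all these points. If $e^*$ maximizes $w^Te$ over $K$, the set $z+\frac12(e^*+K)$ contains none of them. By the flatness theorem, some nonzero integer combination $\pi$ of the rows of $\Pi_\Gamma$ satisfies
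$$\omega_k\ \ge\ \max_{e\in K}\pi^Te\ =\ \min_{\theta\in\mathbb R^m}\Big(\frac\eta2\|\pi-V_\Gamma^T\theta\|_1+\frac{|\theta|}n\Big).$$

The minimizer has $|\theta|\le\omega_kn$ and $\sum_{j\in\Gamma}\|\theta^Tv_j\|_{\mathbb Z}\le2\omega_k/\eta$. Lemma 3 with $\alpha=1/2$ then forces $|\theta|=O(1/N)$. Hence $\|\pi\|_1\le C'$, for a constant $C'$ that does not depend on $M$.

We round the at most $C'$ coordinates in the support of $\pi$, remove them from $\Gamma$, and compensate. This lowers the rank of $\Pi_\Gamma$, and we repeat the argument for each outcome. The process stops after at most $k$ repetitions, so $M=\lceil kC'\rceil$ suffices. $\square$

*Proof of Theorem 2* By Proposition 4, $z^\circ\in\mathcal S_k^r(P)$ w.h.p. By (13) and Lemma 2, $\Delta(\mathcal S_k^r(P))\le(\kappa^2/4+o(1))L^2/(\rho n)$. We divide by (16) with $k=m$ and $\star={\rm full}$, and let $\kappa\to0$. $\square$

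## 8 Summary

We determined the limiting gap closed by the five multi-row models of [17] on random multidimensional knapsack problems. As in the experiments, restoring only the bounds of the basic variables, or only the nonbinding bounds, brings no significant gain. In our setting, the integrality of the nonbasic variables is what matters, so the conclusion for $P_{\rm lifting}$ is more favorable than the inconclusive figures of [17] suggest. Once integrality is restored, the nonbinding bounds become useful. On 0-1 instances they multiply the gap closed by about $1.58$, and corner cuts from all bases recover only part of that gain.

The gap closed grows quadratically in $k/m$. Closing half of it with fully-strengthened models takes about $71\%$ of the rows. To first order, neither a better selection of rows nor a fixed number of additional rounds changes this requirement.

These statements are asymptotic in $n$, with $m$, $u$ and the number of rounds fixed. They concern dense uniform data and continuous slacks. We prove no rate of convergence, and we make no claim about structured instances or about the cost of separation. It remains open how many rounds of $k$-row cuts are needed to exceed the fraction $(k/m)^2$ by a constant.
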